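# The Price of a Black Box in Online Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear costs, any offline $\alpha$-approximation algorithm can be used as a black box to obtain vanishing $\alpha$-regret. For nondecreasing submodular costs, the same is known when the offline algorithm is exact. We ask what an *approximate* algorithm for submodular costs is worth online, and determine the answer up to logarithmic factors. On $m$ elements, the best online factor attainable with polynomially many calls is $\tilde\Theta(\alpha^{2/3}m^{1/3})$, for every $\alpha$ between $1+1/\mathrm{polylog}(m)$ and $m$. An offline error of one percent thus raises the online factor from $1$ to about $m^{1/3}$. Both bounds count calls and leave other computation free.

## 1. Introduction

Many repeated decisions select a structure, such as a route or a network, whose parts share their costs. Jegelka & Bilmes (2011) model this with a ground set $E$ of $m$ elements, a family $\mathcal S\subseteq 2^E$, and nondecreasing submodular costs $f_1,\dots,f_T$. The learner commits to $S_t\in\mathcal S$ before seeing $f_t$. Even the offline problem

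$$\min f(S)\quad\text{subject to } S\in\mathcal S \tag{1}$$

can usually only be approximated, so one would like to reuse whatever algorithm is available for it. This is known to work in three situations.

**Exact solvers.** Adding a modular perturbation to a sum of submodular costs gives another instance of (1). Following the perturbed leader therefore gives vanishing regret with one call per round (Jegelka & Bilmes, 2011, Theorem 2 with $\hat f=f$).

**Linear costs.** Any approximation algorithm can be used, with no loss in its factor (Kakade et al., 2009).

**Solvers of known form.** Algorithms that round a convex relaxation, or exactly minimize a suitable surrogate, keep their factors online (Jegelka & Bilmes, 2011).

This leaves arbitrary approximate solvers for submodular costs. Section 6 of the supplement to Jegelka & Bilmes (2011) explains why the method of Kakade et al. breaks down there: submodular costs form a cone of exponential dimension. That is an obstacle to one method. We ask about all methods: *which online factor can be extracted from an offline factor $\alpha$?*

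### 1.1. Online setting and regret

A *cost* is a nondecreasing submodular function $g:2^E\to\mathbb R_+$ with $g(\emptyset)=0$. An *$\alpha$-solver* for $\mathcal S$ is a fixed map $\mathcal O$ from costs to $\mathcal S$ such that $g(\mathcal O(g))\le\alpha\min_{S\in\mathcal S}g(S)$ for every cost $g$. An *instance* $(\mathcal S,\mathcal O,f_1,\dots,f_T)$ is fixed before play begins.

A *$Q$-call learner* knows $E$, $\alpha$, $T$ and a bound $M\ge\max_t f_t(E)$. It has access to $\mathcal S$ only through $\mathcal O$. In each round it calls $\mathcal O$ on at most $Q$ costs of its choice, plays a set $S_t\in\mathcal S$, and then sees all values of $f_t$. It may randomize, and its computation is unrestricted. Its $\beta$-regret is

$$R_\beta(T)=\frac1T\Big(\sum_{t=1}^Tf_t(S_t)-\beta\min_{S\in\mathcal S}\sum_{t=1}^Tf_t(S)\Big).$$

### 1.2. Contributions and Roadmap

We first give a learner with factor $O(\alpha^{2/3}m^{1/3}\log m)$ (§2.1). We then prove a lower bound that matches up to logarithms once $\alpha$ is bounded away from $1$ (§2.2). In particular, the theorem of Kakade et al. does not extend to submodular costs. Finally, we show that label costs lose nothing, even if the labels change in every round (§2.3).

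*Table 1. Online factors for polynomially many calls and rounds.*

| costs | exact solver | $\alpha$-solver, $1+1/\mathrm{polylog}(m)\le\alpha\le m$ |
|---|---|---|
| linear | $1$ | $\alpha$ (Kakade et al., 2009) |
| changing labels | $1$ | $\alpha$ (§2.3) |
| submodular | $1$ | $\tilde\Theta(\alpha^{2/3}m^{1/3})$ (§2.1, §2.2) |

### 1.3. Related work

Kakade et al. (2009) left nonlinear costs open. Garber (2017) and Hazan et al. (2018) reduce the number of calls for linear costs. Dudík et al. (2017) and Niazadeh et al. (2021) treat nonlinear objectives with solvers of special types. The generic route of Jegelka & Bilmes (2011, §2.2.2) uses the $O(\sqrt m\log m)$ approximation of Goemans et al. (2009). The same factor is available with coverage functions (Devanur et al., 2013).

The closest lower bound is that of Hazan & Koren (2016), whose idea of a sequence of short-lived leaders we borrow. Their oracle accepts only mixtures of the adversary's losses, and their bound holds even when it is exact. Our solver must answer every submodular query, and the difficulty must come from its inexactness. Attias et al. (2026) also count calls with computation left free, in online classification. Pedramfar et al. (2026) separate offline from online optimization for a class of continuous losses.

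We use several known techniques. Algorithm 1 follows metarounding (Carr & Vempala, 2002) and the separation-or-decomposition step of Hazan et al. (2018). The passage to a prior and the entropy argument follow Russo & Van Roy (2016) and Bubeck et al. (2015). Lemma 2 combines greedy extraction of sets, as in sketching (Badanidiyuru et al., 2012), with a sampling argument like that of Karger et al. (1995). The hard costs are assembled from a variant of the matroids of Balcan & Harvey (2018).

### 1.4. Preliminaries and notation

Write $g(A\mid B)=g(A\cup B)-g(B)$. For a cost $g$, this is nonincreasing in $B$ and subadditive in $A$. For a distribution $\pi$ on $2^E$, let

$$g(\pi)=\mathbb E_{X\sim\pi}\,g(X),\qquad h_\pi(A)=P_{X\sim\pi}(X\cap A\ne\emptyset).$$

A *label cost* has the form $g(S)=\sum_{A\subseteq E} c(A)\mathbf 1[S\cap A\neq\emptyset]$ with $c\ge0$. Here a label is identified with the set $A$ of elements that carry it, and an element may carry many labels. We write $\log$ for $\log_2$.

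## 2. Strategies

A learner can maintain a distribution $\pi$ over candidates for the best structure. It cannot play these candidates, because they may be infeasible. It can, however, use the solver to find feasible sets that incur each label at most about $\alpha$ times as often as $\pi$ does. We show how far this controls a general submodular cost, and then that no other use of the solver does substantially better.

### 2.1. A strategy for the learner

Algorithm 1 runs exponential weights over all labels, with $\eta=\alpha^{-1}\sqrt{2\ln 2/T}$.

---

**Algorithm 1** Matching label frequencies

**Input:** targets $u:2^E\to[0,1]$

**for** $i=1$ **to** $mT$ **do**

1. form the distribution $p_i(A)\propto\exp\big(\eta\sum_{j<i}(\mathbf 1[Y_j\cap A\ne\emptyset]-\alpha u(A))\big)$
2. set $g_i(S)=\sum_Ap_i(A)\mathbf 1[S\cap A\neq\emptyset]$
3. obtain $Y_i=\mathcal O(g_i)$

**return** the empirical distribution $\nu$ of $Y_1,\dots,Y_{mT}$

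---

**Theorem 1.** *Let $1\le\alpha\le m$, $L=1+\lceil\frac13\log(m/\alpha)\rceil$ and $\beta=8L\alpha^{2/3}m^{1/3}$. There is an $mT^3$-call learner with*

$$\mathbb E[R_\beta(T)]=O(\alpha m^{3/2}M/\sqrt T)$$

*on every instance. It calls the solver only on label costs.*

The proof uses two lemmas. All lemmas are proved in the supplement below. Say that a run of Algorithm 1 *refutes* $X$ if $\alpha g_i(X)<g_i(Y_i)$ for some $i$. A refuted set is not in $\mathcal S$.

**Lemma 1.** *Suppose $h_\pi\le u\le h_\pi+1/T$, and let $\mathcal N$ be the family of refuted sets. Then for all $A\subseteq E$,*

$$h_\nu(A)\le\alpha h_\pi(A)+\pi(\mathcal N)+3\alpha/\sqrt T .$$

**Lemma 2.** *Let $\nu,\pi$ be distributions with $h_\nu\le\alpha h_\pi+\gamma$. For every cost $G\le1$ and every $\tau>0$,*

$$G(\nu)\le4L\alpha^{2/3}m^{1/3}\,\tau+m\big(\gamma+\alpha\,\pi\{X:G(X)>\tau\}\big).$$

Lemma 2 is useful only if $\pi$ almost never exceeds the threshold $\tau$. We will arrange this for the conditional expectation of $f_t$.

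*Proof (Thm. 1).* Scale so that $M=1$, and let $\bar f_t$ be $f_t$ rounded up to multiples of $1/T$. Consider the deterministic learners that do the following in each round:

- run Algorithm 1 exactly $T^2$ times, with adaptively chosen targets taking values in $\{0,1/T,\dots,1\}$;
- play one of the returned sets;
- record only $\bar f_t$ from the revealed cost.

There are finitely many such learners, and regret is bounded. By the minimax theorem, it suffices to find a good mixture of them for each finitely supported prior on instances.

Fix such a prior, and let $S^*$ be a best structure in hindsight. Let $\mu_t$ be its conditional distribution given the record at the start of round $t$. Let $\Delta_t$ be the total variation distance between $\mu_t$ and $\mu_{t+1}$. The chain rule gives $\sum_t\mathbb E\,\mathrm{KL}(\mu_{t+1}\|\mu_t)\le m\ln2$. By the Pinsker and Cauchy–Schwarz inequalities,

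$$\sum_t\mathbb E\Delta_t\le\sqrt{mT}. \tag{2}$$

Since $\bar f_t$ is known at the end of round $t$, we have $\mathbb E\bar f_t(\mu_{t+1})=\mathbb E\bar f_t(S^*)$. Hence

$$\mathbb Ef_t(\mu_t)\le\mathbb Ef_t(S^*)+\mathbb E\Delta_t+1/T. \tag{3}$$

We now describe round $t$. Let $F_j$ be the conditional expectation of $f_t$ after $j$ runs in this round. It is a cost bounded by $1$. For run $j$, put $x_j=F_{j-1}(\mu_t)$, and let $\pi_j$ be $\mu_t$ conditioned on $\{X:F_{j-1}(X)\le2x_j\}$. Markov's inequality gives $\pi_j\le2\mu_t$. Run Algorithm 1 with $h_{\pi_j}$ rounded up, obtaining $\nu_j$. After all runs, pick $j$ uniformly and play a sample from $\nu_j$.

As $\nu_j$ is known after run $j$, we have $\mathbb Ef_t(\nu_j)=\mathbb EF_j(\nu_j)$. The sets refuted in that run have probability zero under $\mu_{t+1}$, and therefore at most $2\Delta_t$ under $\pi_j$. Apply Lemmas 1 and 2 with $G=F_j$ and $\tau=2x_j+T^{-1/2}$:

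$$F_j(\nu_j)\le\frac\beta2\big(2x_j+T^{-1/2}\big)+m\big(2\Delta_t+3\alpha T^{-1/2}+\alpha e_j\big), \tag{4}$$

where

$$e_j=\pi_j\{F_j>\tau\}\le2T\sum_X\mu_t(X)\big(F_j(X)-F_{j-1}(X)\big)^2 .$$

Condition on the start of the round. Then $\mu_t$ is fixed, and each sequence $(F_j(X))_j$ is a martingale in $[0,1]$. Its expected squared increments sum to at most $1$. So the average of $\mathbb Ee_j$ over the $T^2$ runs is at most $2/T$.

Also $\mathbb Ex_j=\mathbb Ef_t(\mu_t)$. Averaging (4) and using (3) yields

$$\mathbb Ef_t(S_t)\le\beta\,\mathbb Ef_t(S^*)+(\beta+2m)\,\mathbb E\Delta_t+\frac{2\beta+5\alpha m}{\sqrt T}.$$

Sum over $t$, and use (2) and $\beta=O(\alpha m)$. ∎

### 2.2. A strategy for the adversary

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1$, $1+\varepsilon\le\alpha\le m$, $q=T(Q+1)$, and*

$$1\le\beta\le\frac{c_0\,\varepsilon^3\,\alpha^{2/3}m^{1/3}}{\log^7(mq)}. \tag{5}$$

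*For every $Q$-call learner there is an instance with $\mathbb E[R_\beta(T)]\ge M/2$.*

**Corollary 1.** *Fix constants $\alpha>1$ and $\beta\ge1$. Guaranteeing expected $\beta$-regret below $M/2$ requires $T(Q+1)\ge2^{\Omega(m^{1/21})}$.*

The feasible sets will be unions of words from a code, arranged in levels by the number of words. The best set in hindsight is at the bottom level. The solver's slack lets it replace a good set at any level by a fresh decoy one level up. The adversary makes these decoys expensive, and sets at the top level are always expensive.

#### 2.2.1. THE COSTS

For sets $C_i$, write $C(I)=\bigcup_{i\in I}C_i$.

**Lemma 3.** *Let $a,\kappa\ge1$ and $b\ge3$ be integers with $176ab\kappa^3\le m$, and put $k=ab\kappa$. There are words $C_1,\dots,C_{2^b}\subseteq E$ and, for each $D\subseteq[2^b]$, a cost $f_D\le k$ such that:*

1. *$f_D(C_i)\le4b^2$ for $i\notin D$;*
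2. *$f_D(C(I))=k$ if $|I\cap D|\ge a$;*
3. *$f_D(C(I))=k$ if $|I|\ge a\kappa$.*

#### 2.2.2. THE DECOYS

A *template* is a finite set of *slots* together with a nonempty family of equal-sized subsets, called *patterns*. To *fill* it, assign an independent uniform word index to each slot. Each pattern then produces the union of its words.

For a template $\mathcal T_i$ and a cost $g$, let $Z_i(g)$ be the least cost of a set produced by a random filling. Given $\delta\in(0,1)$, define the deterministic quantile

$$\tau_i(g)=\min\{z:P(Z_i(g)\le z)\ge\delta\}.$$

Thus $P(Z_i(g)<\tau_i(g))\le\delta\le P(Z_i(g)\le\tau_i(g))$. The next lemma says that a typical filling of each level competes with an unusually good filling of the level below, whatever cost is asked.

**Lemma 4.** *Let $m\ge2$, $1/m\le\varepsilon\le1$ and $a\in[m]$, and let $\delta=2^{-d}\le1/m$ with $d$ an integer. There are templates $\mathcal T_0,\dots,\mathcal T_\ell$, with $1\le\ell=O(\varepsilon^{-1}\log^2m)$ and with $2^{O(d\varepsilon^{-1}\log^2m)}$ slots each, such that:*

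1. *$\mathcal T_0$ consists of one pattern, of size $r_0=O(\varepsilon^{-1}\log m)$;*
2. *all later patterns have size at least $a$, and those of $\mathcal T_\ell$ have size at least $m$;*
3. *for every list of words, every cost $g$ and every $i<\ell$,*

$$P\big(Z_{i+1}(g)>\max\{a,1+\varepsilon\}\,\tau_i(g)\big)\le2\delta .$$

*The implied constants are absolute.*

*Proof (Thm. 2).* **Parameters.** For small $c_0$, condition (5) implies $\varepsilon\ge1/m$ and $\beta\le m$. The bounds of Lemma 4 are uniform in $a$, so we may choose $d$ and $b$ before $a$.

Choose $d=O(\log(mq))$ so that $q(q\ell+3)\delta\le1/(16m)$. Choose $b=O(\varepsilon^{-1}\log^3(mq))$ so that $n^22^{-b}\le1/(16m)$, where $n$ bounds the total number of slots in $q$ copies of all templates. Set

$$m'=\frac m{176b},\qquad a=\lfloor\min\{\alpha,m'\}\rfloor,\qquad\kappa=\lfloor(m'/a)^{1/3}\rfloor .$$

By (5), $m'\ge1$, so Lemma 3 applies. Since $\alpha\le m$, we have $a\ge\alpha/(352b)$, and hence $a\kappa=\Omega(\alpha^{2/3}m^{1/3}/b)$. Also $b^2r_0=O(\varepsilon^{-3}\log^7(mq))$. For small $c_0$, it follows that

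$$\beta\cdot4b^2r_0\le k/4. \tag{6}$$

By rescaling the costs we may take $M=k$.

**The instance.** Fill $\mathcal T_0$ to obtain a set $S^*$. Independently create $q$ *batches*, each consisting of independent fillings of $\mathcal T_1,\dots,\mathcal T_\ell$. Let $\mathcal P=\{C(I):|I|\ge a\kappa\}$. The family $\mathcal S$ consists of the sets in the list

$$\mathcal P,\ \text{batch }1,\ \dots,\ \text{batch }q,\ S^*.$$

The order within $\mathcal P$, and the order of the patterns within a batch, are fixed in advance.

Put $\tau(g)=\min_{0\le i<\ell}\tau_i(g)$. The solver returns the first listed set whose cost is at most

$$\alpha\min\Big\{\tau(g),\ \min_{S\in\mathcal S}g(S)\Big\}. \tag{7}$$

If there is none, it returns the first minimizer. This is an $\alpha$-solver for every outcome of the fillings.

Finally, let $f_t=f_{D_t}$, where $D_t$ is the set of word indices used in batches $1,\dots,t(Q+1)$.

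**Each call reveals at most one more batch.** Pad each round to exactly $Q$ calls. After the learner chooses $S_t$, append a call on the cost $S\mapsto|S\setminus S_t|$. If $S_t$ is feasible, the optimum of this call is zero, so its answer is a subset of $S_t$. There are now $q$ calls in total.

Let $\mathcal O_j$ be defined like $\mathcal O$, but with the list cut off after batch $j$, including in the minimum in (7). Consider a modified game in which call $j$ is answered by $\mathcal O_j$. Extend the learner arbitrarily to any new histories this creates. In this game, the $j$th query $g$ depends only on the learner's coins and on batches before $j$. This is because all earlier answers and all revealed costs depend only on those.

Condition on these data. Except with probability $(q\ell+3)\delta$, both of the following hold.

- **(a)** Neither $S^*$ nor any set of level below $\ell$ in a batch after $j$ has cost less than $\tau(g)$.
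- **(b)** Batch $j$ contains a set of cost at most $\alpha\tau(g)$.

For (a), use the definition of the quantiles and a union bound. For (b), apply Lemma 4 at the level attaining $\tau(g)$, noting that $\alpha\ge\max\{a,1+\varepsilon\}$.

With probability at least $1-1/(8m)$, therefore, (a) and (b) hold at all calls and all slots receive distinct indices. Assume this event.

All sets of level $\ell$ then belong to $\mathcal P$. By (a), cutting off the list does not change the threshold (7). The shortened list also contains a set that meets the threshold: either its own minimizer or the set from (b). Hence $\mathcal O_j(g)=\mathcal O(g)$. By induction on $j$, the modified game coincides with the real one.

**The regret.** On this event, $S_t$ contains a set from $\mathcal P$ or from one of the first $t(Q+1)$ batches. Parts 2 and 3 of Lemma 3 give $f_t(S_t)=k$. No index of $S^*$ lies in $D_t$, so $f_t(S^*)\le4b^2r_0$. By (6), $R_\beta(T)\ge3k/4$.

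Outside the event, $R_\beta(T)\ge-\beta k\ge-mk$. Thus

$$\mathbb E[R_\beta(T)]\ge\frac78\cdot\frac{3k}4-\frac k8>\frac k2 .$$

Some fixed outcome of the fillings attains this bound in expectation over the learner's coins. ∎

### 2.3. Changing labels

Jegelka & Bilmes (2011, §2.3) preserve the offline factor for label costs when the labels are fixed and only their prices vary. If only calls are counted, the labels may vary too.

**Theorem 3.** *If each $f_t$ is a label cost, with arbitrary labels, then there is an $mT$-call learner with $\mathbb E[R_\alpha(T)]=O(\alpha M\sqrt{m/T})$. It calls the solver only on label costs.*

*Proof.* Scale to $M=1$ and pass to a prior as in Theorem 1. In round $t$, run Algorithm 1 once with $h_{\mu_t}$ rounded up, and play a sample from $\nu$. The refuted sets have $\mu_t$-probability at most $\Delta_t$. The prices of the nonempty labels of $f_t$ sum to $f_t(E)\le1$. Lemma 1 therefore gives

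$$f_t(\nu)\le\alpha f_t(\mu_t)+\Delta_t+3\alpha/\sqrt T.$$

Now apply (3) and (2). ∎

## 3. Discussion and Open Questions

Submodular costs with an exact solver lose nothing online, and neither do linear costs with an approximate one. The combination loses a factor of about $(m/\alpha)^{1/3}$. A general method that preserves the offline factor must therefore use information about the solver or the structures, as the algorithms of Jegelka & Bilmes do.

These results concern the number of calls. Our learners come from a minimax argument and are not computationally efficient. Our hard family is hidden behind its solver, so Theorem 2 makes no claim about an explicit family such as spanning trees. It remains open whether the factor of Theorem 1 can be reached in polynomial time, and how the optimal factor behaves when $\alpha-1$ is polynomially small.

---

# Supplementary material

## 1. Proof of Lemma 1

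Since $g_i\le1$, every set $X$ satisfies $g_i(Y_i)\le\alpha g_i(X)+\mathbf 1[X\in\mathcal N]$. Averaging over $X\sim\pi$ and using $h_\pi\le u$ gives

$$\sum_Ap_i(A)\big(\mathbf 1[Y_i\cap A\ne\emptyset]-\alpha u(A)\big)\le\pi(\mathcal N).$$

With $n$ experts, $J$ steps and payoffs in an interval of length $w$, exponential weights with rate $w^{-1}\sqrt{8\ln n/J}$ has average regret at most $w\sqrt{\ln n/(2J)}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Take $n=2^m$, $J=mT$ and $w=2\alpha$. Then for every $A$,

$$h_\nu(A)-\alpha u(A)\le\pi(\mathcal N)+2\alpha/\sqrt T.$$

The lemma follows from $u\le h_\pi+1/T$. ∎

## 2. Proof of Lemma 2

Put $\kappa=(m/\alpha)^{1/3}$, so that $m/\kappa^2=\alpha\kappa$ and $2^{L-1}\ge\kappa$. We bound $G$ by a random constant plus a random label cost.

**Construction.** Let $H=\{e:G(\{e\})>\tau\}$, $U_0=E\setminus H$ and $B_0=\emptyset$. At the start of stage $j=0,\dots,L-1$, every $e\in U_j$ will satisfy $G(\{e\}\mid B_j)\le\tau2^{-j}$. The stage has three steps.

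1. Choose a maximal collection of disjoint *clusters* $K_{j1},K_{j2},\ldots\subseteq U_j$, each of size $\lceil\kappa2^j\rceil$ and of cost at most $\tau$. Let $W_j$ be the rest of $U_j$.
2. Sample each cluster independently with probability $p=\min\{1,2^j/\kappa\}$. Add the sampled clusters to $B_j$ to form $B_{j+1}$.
3. Set $K'_{ji}=\{e\in K_{ji}:G(\{e\}\mid B_{j+1})>\tau2^{-j-1}\}$ and $U_{j+1}=\bigcup_i(K_{ji}\setminus K'_{ji})$.

There are at most $m/(\kappa2^j)$ clusters in stage $j$. Hence

$$\mathbb E\,G(B_L)\le Lm\tau/\kappa^2=L\alpha\kappa\tau. \tag{8}$$

In the last stage $p=1$, so $U_L\subseteq B_L$.

Take as labels the set $H$, the singletons of the sets $W_j$, and the sets $K'_{ji}$, omitting empty sets. They partition $E\setminus U_L$, so there are at most $m$ of them. Give label $A$ the price $G(A\mid B_L)\le1$, and call the resulting label cost $g$. Its prices sum to at most $m$, and subadditivity gives $G\le G(B_L)+g$. The hypothesis on $h_\nu$ now implies

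$$G(\nu)\le G(B_L)+\alpha g(\pi)+m\gamma. \tag{9}$$

**Cheap sets have small label cost.** Fix $X$ with $G(X)\le\tau$. It does not meet $H$. By maximality of the clusters, $|X\cap W_j|<\kappa2^j$. So the singletons of stage $j$ contribute at most $\kappa\tau$ to $g(X)$.

Condition on the earlier stages. Let $X_i$ be the part of $X$ in the sampled clusters that precede $K_{ji}$ in stage $j$. The increments $G(X\cap K_{ji}\mid X_i)$, summed over the sampled $i$, telescope to at most $G(X)$. Whether $i$ is sampled is independent of $X_i$, and $X_i\subseteq B_{j+1}$. Therefore

$$\mathbb E\sum_iG(X\cap K_{ji}\mid B_{j+1})\le\mathbb E\sum_iG(X\cap K_{ji}\mid X_i)\le\tau/p .$$

Every $K'_{ji}$ that meets $X$ contributes more than $\tau2^{-j-1}$ to the sum on the left. If $p<1$, the expected number of such labels is thus at most $2^{j+1}/p=2\kappa$. If $p=1$, there are none. Each has price at most $\tau$.

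Summing over the stages gives $\mathbb Eg(X)\le3L\kappa\tau$. For all other $X$ we use $g(X)\le m$. Take expectations in (9) and apply (8). Since $\alpha\kappa=\alpha^{2/3}m^{1/3}$, this proves the lemma. ∎

## 3. Proof of Lemma 3

**One block.** Let $s=2b\kappa$ and $\Omega=[s]\times[44\kappa^2]$. We first find $s$-element sets $c_1,\dots,c_{2^b}\subseteq\Omega$ whose unions $c(J)=\bigcup_{i\in J}c_i$ satisfy

$$|c(J)|\ge(s-b)|J|\qquad\text{whenever }|J|\le2\kappa. \tag{10}$$

Let each $c_i$ choose one uniform element in each of the $s$ rows, independently. For $|J|=j\le2\kappa$, reveal the $sj$ choices in order. Each repeats an earlier one with conditional probability at most $1/(22\kappa)$. The probability of at least $bj$ repeats is at most

$$\binom{sj}{bj}(22\kappa)^{-bj}\le(e/11)^{bj}\le4^{-bj}.$$

As $\sum_{j\ge1}2^{bj}4^{-bj}<1$, some choice satisfies (10).

For $S\subseteq\Omega$, define

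$$\psi(S,J)=|S\cup c(J)|-(s-2b)|J|,\qquad\varphi_D(S)=\min\Big\{b\kappa,\ \min_{J\cap D=\emptyset,\ |J|\le\kappa}\psi(S,J)\Big\}.$$

By (10), $\psi(S,J)\ge b|J|$ for $|J|\le2\kappa$. So $\varphi_D$ is nonnegative, nondecreasing and zero on $\emptyset$.

To check submodularity, take $S,S'$. If either has value $b\kappa$, the required inequality follows from monotonicity. Otherwise let $J,J'$ attain their values. Counting elements gives

$$\psi(S,J)+\psi(S',J')\ge\psi(S\cup S',J\cup J')+\psi(S\cap S',J\cap J').$$

The last term is at least $\varphi_D(S\cap S')$. The preceding term is at least $\varphi_D(S\cup S')$: either $|J\cup J'|\le\kappa$, or that term exceeds $b\kappa$.

We need three facts about $\varphi_D$.

- If $i\notin D$, then $\varphi_D(c_i)\le\psi(c_i,\{i\})=2b$.
- If $i\in D$, every admissible $J$ has $\psi(c_i,J)\ge(s-b)(|J|+1)-(s-2b)|J|\ge b\kappa$. So $\varphi_D(c_i)=b\kappa$.
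- If $|I|\le\kappa$, every admissible $J$ has $\psi(c(I),J)\ge b|I\cup J|$. So $\varphi_D(c(I))\ge b|I|$.

**Many blocks.** Place $2a$ disjoint copies of $\Omega$ in $E$, which uses $176ab\kappa^3$ elements. For each index $i$, draw $2b$ blocks uniformly with replacement. The probability that some $a$ indices have all their draws within some $a$ blocks is at most $2^{ba}4^a2^{-2ba}<1$. Fix draws for which every $a$ indices reach at least $a$ blocks.

Let $C_i$ consist of a copy of $c_i$ in each block drawn for $i$. With $S_y$ denoting the part of $S$ in block $y$, set

$$f_D(S)=\min\Big\{k,\ \sum_{y=1}^{2a}\varphi_D(S_y)\Big\}.$$

A truncated sum of costs is a cost. The first two facts give parts 1 and 2.

For part 3, split $a\kappa$ indices of $I$ into $\kappa$ groups of size $a$. Let $n_y\le\kappa$ be the number of groups that reach block $y$, so that $\sum_yn_y\ge a\kappa$. By the third fact, block $y$ contributes at least $bn_y$. The total is at least $k$. ∎

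## 4. Proof of Lemma 4

Put $c=\lceil2\ln m\rceil$, $r_0=\lceil(c+1)/\varepsilon\rceil\ge3$ and $K=\delta^{-2}$. Among $K$ independent fillings of $\mathcal T_i$, some set has cost at most $\tau_i(g)$, except with probability

$$(1-\delta)^K\le e^{-1/\delta}\le\delta^2. \tag{11}$$

**The first level.** Let $\mathcal T_0$ be a single pattern of $r_0$ slots. Let $\mathcal T_1$ consist of $a$ groups of $K$ disjoint copies of $\mathcal T_0$. A pattern takes one copy from each group. By (11) and subadditivity, $Z_1(g)\le a\tau_0(g)$ except with probability $a\delta^2\le\delta$.

**Later levels.** Let $i\ge1$, and let $r$ be the pattern size of $\mathcal T_i$. If $r\ge m$, stop and set $\ell=i$. Otherwise put

$$\lambda=16d\ln r,\qquad\theta=2^{-(1+1/c)(\lambda+d+1)},\qquad z=\Big\lfloor\frac{\varepsilon r}{c+1}\Big\rfloor\ge1 .$$

The template $\mathcal T_{i+1}$ consists of $K$ disjoint copies of $\mathcal T_i$ and $z$ new pools of $\lceil1/(\theta\delta)\rceil$ slots each. A pattern takes one pattern from one copy, and one slot from every pool.

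**Size.** We show by induction that for $i\ge1$, the template $\mathcal T_i$ has at most $2^{r\lambda}$ patterns. This holds for $\mathcal T_1$, which has $2^{2da}$ patterns and $r\ge3a$. For the step, $r<m$ gives $\lambda/c\le8d$, so a pool has at most $2^{\lambda+14d}$ slots. The logarithm of the number of patterns of $\mathcal T_{i+1}$ is then at most

$$2d+r\lambda+z(\lambda+14d)\le16d\big((r+z)\ln r+z\big)\le16d(r+z)\ln(r+z),$$

as required.

Each step multiplies $r$ by at least $1+\varepsilon/(2c+2)$, so $\ell=O(\varepsilon^{-1}\log^2m)$. Each step multiplies the number of slots by $2^{2d}$ and adds $2^{O(d\log m)}$. This gives the bound on the slots.

**Extending a pattern.** Fix $g$ and a level $1\le i<\ell$. Call a set $Y$ *extendable* if at least a $\theta$ fraction of the word indices $j$ satisfy

$$g(C_j\mid Y)\le(c+1)\,g(Y)/r. \tag{12}$$

**Claim 1.** *A given pattern of $\mathcal T_i$ produces a non-extendable set with probability at most $2^{-r(\lambda+d)}$.*

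Reveal its slots in order. Let $Y_h$ be the union of the first $h$ words, let $Y=Y_r$, and put $x_h=g(Y_h)-g(Y_{h-1})$. Call position $h$ *lucky* if less than a $\theta$ fraction of the indices $j$ have $g(C_j\mid Y_{h-1})\le x_h$. Given the earlier slots, the new index is uniform, so position $h$ is lucky with probability at most $\theta$.

Since $\sum_hx_h=g(Y)$, at least $rc/(c+1)$ positions have $x_h\le(c+1)g(Y)/r$. At any such position, every $j$ with $g(C_j\mid Y_{h-1})\le x_h$ also satisfies (12), by submodularity. If $Y$ is not extendable, all these positions must therefore be lucky. A union bound over sets of positions gives probability at most

$$2^r\theta^{rc/(c+1)}=2^{-r(\lambda+d)}.$$

This proves the claim.

Now fill the $K$ copies of $\mathcal T_i$ inside $\mathcal T_{i+1}$. By Claim 1, all their sets are extendable except with probability $K2^{-rd}\le\delta$. By (11), their cheapest set $Y$ has $g(Y)\le\tau_i(g)$ except with probability $\delta^2$.

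The pools are filled independently of these copies. If $Y$ is extendable, each pool contains an index satisfying (12) except with probability $e^{-1/\delta}\le\delta^2$. Adding one such word from every pool to $Y$ produces a set of $\mathcal T_{i+1}$ with cost at most

$$g(Y)\Big(1+\frac{z(c+1)}r\Big)\le(1+\varepsilon)\,\tau_i(g).$$

Since $z<m$, the total failure probability is at most $\delta+(z+1)\delta^2\le2\delta$. ∎
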